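# A Black-Box Compensator for Constructing Projected First-Order Algorithms With Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a finite-memory linear compensator that converts an unconstrained first-order algorithm into a projected or proximal one with the same certified linear rate. The algorithm may query several gradient oracles whose replies arrive with bounded, time-varying delays that are not known in advance. It may also be switched, adaptive or nonlinear. The hypothesis is an input–output inequality with O'Shea–Zames–Falb multipliers. The compensator depends only on these multipliers, the rate, the function classes and the delay bounds. It uses one projection per iteration for linear algorithms and two for arbitrary ones, and it needs no additional or earlier gradients. As an application, we obtain an accelerated projected algorithm with an explicit rate for heterogeneous time-varying delays.

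## I. Introduction

Integral quadratic constraints (IQCs) certify the rate of an optimization algorithm by treating the gradient as an uncertain feedback element [3]. With O'Shea–Zames–Falb (OZF) multipliers [4], [5], they can certify accelerated rates, including that of the triple momentum method [6]. Lessard, Recht and Packard [3] conjectured that a convergent Lur'e-type algorithm always has a proximal variant with the same rate.

Several works address this question. Li, Lestas and Nagahara [2] project the state in the norm of an IQC Lyapunov matrix. Li, Zhou, Shen and Nagahara [1, Theorem 4] state the corresponding rate-preservation theorem for any relative degree, which covers a constant gradient delay. Upadhyaya et al. [7] give a proximal triple momentum method. Bok and Altschuler [8] transfer several optimized methods to composite problems. Miller et al. [9] synthesize composite algorithms numerically over time-invariant networks.

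The transfer theorems in [1], [2] concern a linear time-invariant algorithm with one gradient oracle and a fixed delay. They also require access to its state and Lyapunov matrix. In an asynchronous implementation, several workers return gradients at irregular times. Particular proximal methods have been analyzed in that setting [10], and unconstrained switched algorithms can be certified by IQCs [11]. We know of no general result that carries such a certificate over to constrained problems.

This paper gives such a result. A compensator is placed between the algorithm and the delayed oracles, and the algorithm itself is left unchanged. The contributions are as follows.

1. We extend rate preservation to any number of oracles with bounded, time-varying delays. The constraint may be replaced by any maximal monotone operator (Theorems 1 and 2).
2. One compensator serves every algorithm that is certified by the given multipliers, including nonlinear ones. No Lyapunov function enters its construction.
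3. We show that the hypothesis follows from lifted matrix inequalities of the kind used in [1]. For time-invariant algorithms with constant delays, it follows from linear convergence alone, with an arbitrarily small loss in rate (Proposition 1).
4. We derive an explicit accelerated rate for constrained problems whose oracles have different curvatures and delay bounds (Corollary 1).

Two limits should be stated. For time-varying delays we assume multipliers common to all delay sequences, and we do not claim that this is necessary. Also, our projected iterates are feasible, but the gradient queries need not be, whereas [1] queries the projected point. No result of [1] or [2] is used in the proofs.

Section II fixes notation. Section III describes the algorithms and the IQC hypothesis. Section IV constructs and analyzes the projected algorithm. Section V gives examples, and Section VI concludes.

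## II. Preliminaries

The backward shift is $(\tau v)_j=v_{j-1}$. For $\rho\in(0,1)$, $\ell_{2,\rho}$ is the space of sequences on $\mathbb Z$ with $\|v\|_\rho^2=\sum_j\rho^{-2j}\|v_j\|^2<\infty$. The all-ones sequence is $\mathbf 1$. A matrix is *doubly hyperdominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative.

### A. Convex analysis

Let $S(m,L)$ be the class of $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We consider the problem

$$
0\in\sum_{i=1}^N\nabla f_i(y)+\mathcal A(y),\tag{1}
$$

where $f_i\in S(m_i,L_i)$, $0\le m_i<L_i$, $\sum_i m_i>0$, and $\mathcal A$ is maximal monotone. It has a unique solution $y_*$, and the resolvent $(I+\eta\mathcal A)^{-1}$ is single-valued and defined everywhere for $\eta>0$ [12]. We write

$$
s_*=-\sum_i\nabla f_i(y_*)\in\mathcal A(y_*).
$$

If $\mathcal A$ is the normal cone of a nonempty closed convex set $\Omega$, then (1) is minimization over $\Omega$, and the resolvent is the projection onto $\Omega$. If $\mathcal A=\partial g$, the resolvent is a proximal map.

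We use a standard correspondence [13]. For each $f\in S(m,L)$ there is a closed proper convex function $\phi$ such that

$$
u=\nabla f(y)\iff u-my\in\partial\phi(Ly-u).\tag{2}
$$

Conversely, every such $\phi$ arises from some $f\in S(m,L)$. The two are related by $\phi^*=(L-m)(f-\frac m2\|\cdot\|^2)^*-\frac12\|\cdot\|^2$.

## III. Unconstrained First-Order Algorithms With Time-Varying Delays

### A. Algorithms and Records

At each time $k\ge0$, an algorithm $\mathcal G$ sends a query $y_k^i$ to each oracle $i$. The time-stamped reply $u_k^i$ is delivered at time $k+\delta_k^i$, where $\delta_k^i\in\{1,\dots,r_i\}$. Replies may overtake each other. We put $r=\max_i r_i$.

The queries at time $k$ may be arbitrary functions of the replies and delivery times observed up to and including time $k$. We call $\mathcal G$ *linear* if, for each delay sequence, these functions are affine in the replies with scalar coefficients. The algorithms of [1] are linear and time-invariant, with $N=1$ and $\delta_k\equiv r$.

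The following terms are used throughout.

- A *record* is a family $w=(y_j^i,u_j^i)$, $1\le i\le N$, $j\in\mathbb Z$, that is constant in $j$ for $j<0$. Its entries lie in $\mathbb R^d$, or in $\mathbb R$ for a *scalar* record. The constant record that agrees with $w$ at negative times is $\bar w$.
- A *reference* is a constant record $b$ with $y^1=\dots=y^N$. It is *balanced* if $\sum_i u^i=0$. Its norm $\|b\|$ is the Euclidean norm of its entries at one time.
- A *run* of $\mathcal G$ is a record that vanishes at negative times, has arbitrary vectors as replies, and has the queries that $\mathcal G$ produces from them.

The reference with entries $(y_*,\nabla f_i(y_*))$ is denoted by $w_*$. It is balanced only when $s_*=0$.

### B. IQC Analysis and Assumption

A *multiplier* at rate $\rho$ is a Laurent polynomial $M(\tau)=h_0-\sum_{j\ne0}h_j\tau^j$ with

$$
h_0>0,\qquad h_j\ge0,\qquad \sum_{j\neq0}h_j\le h_0,\qquad \sum_{j\ne0}h_j\rho^{-2j}\le h_0.\tag{3}
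$$

These are the finite impulse response OZF multipliers for exponential rates, including the noncausal ones [5].

Averaging the last two inequalities gives $\sum_{j\ne0}h_j\rho^{-j}<h_0$. Hence $M$ has positive real part and winding number zero on $|\tau|=1/\rho$. Sorting its zeros gives

$$
M(\tau)=\kappa\,M_-(\rho^{-2}\tau^{-1})\,M_+(\tau).
$$

Here $\kappa>0$, and $M_\pm$ are real polynomials with $M_\pm(0)=1$ and no zeros in $|\tau|\le1/\rho$. Put $\hat p=M_-(\tau)p$ and $\hat q=M_+(\tau)q$. The adjoint of $\tau$ on $\ell_{2,\rho}$ is $\rho^{-2}\tau^{-1}$, so

$$
\sum_{j\in\mathbb Z}\rho^{-2j}\langle p_j,(Mq)_j\rangle=\kappa\sum_{j\in\mathbb Z}\rho^{-2j}\langle\hat p_j,\hat q_j\rangle.\tag{4}
$$

This holds for $p,q\in\ell_{2,\rho}$, and also when $\rho^{-j}\|p_j\|$ is summable and $\rho^{-j}\|q_j\|$ is bounded.

The next lemma gives this hard factorization, in the sense of [14], the sign structure that we need.

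**Lemma 1.** Fix $k$, and define the banded matrix $H$ by $p^\top Hq=\kappa\sum_{j\le k}\rho^{-2j}\hat p_j\hat q_j$ for bounded scalar sequences indexed by $j\le k$. Then $H$ is doubly hyperdominant, and $v^\top Hv>0$ for $v\ne0$.

*Proof.* Let $\mathbf H$ be the bi-infinite matrix of the form (4). It is doubly hyperdominant by (3). Extend $p$ beyond time $k$ by requiring $\hat p_j=0$ for $j>k$, and call the result $p^+\in\ell_{2,\rho}$. Then

$$
p^\top Hq=(p^+)^\top\mathbf Hq'
$$

for every extension $q'\in\ell_{2,\rho}$ of $q$. Taking $p=q=v$ and $q'=v^+$ gives $v^\top Hv>0$, because $\operatorname{Re}M>0$ on $|\tau|=1/\rho$.

Since the extension $q'$ is arbitrary,

$$
h_0p_l^+=\sum_{j\ne0}h_j\rho^{-2j}p^+_{l+j}\qquad(l>k).
$$

This fixed-point equation for the future entries is a contraction in $\ell_{2,\rho}$, with constant at most $\sum_{j\ne0} h_j\rho^{-j}/h_0<1$. After division by $h_0$, its weights are nonnegative and sum to at most one. Iterating from zero shows that $0\le p\le1$ implies $0\le p^+\le1$.

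Taking $p$ to be a unit coordinate sequence now shows that the off-diagonal entries of $H$ are nonpositive. Taking $p=\mathbf 1$ shows that each column sum of $H$ is at least the corresponding column sum of $\mathbf H$. Extending $q$ instead of $p$ gives the row sums. ∎

Choose a multiplier $M^i$ for each oracle. For a record $w$, define

$$
p^i=u^i-m_iy^i,\qquad q^i=L_iy^i-u^i,\qquad \hat p^i=M_-^ip^i,\qquad \hat q^i=M_+^iq^i,
$$

$$
J_k(w)=\sum_i\kappa_i\sum_{j\le k}\rho^{-2j}\langle\hat p_j^i,\hat q_j^i\rangle .
$$

We call $(\hat p,\hat q)$ the *filtered signals* of $w$. They determine $w$ causally. Only entries up to time $k$ enter $J_k$.

**Assumption 1.** There are a rate $\rho\in(0,1)$, multipliers $M^1,\dots,M^N$, a constant $c_0\ge0$, and a set $\mathcal D$ of delay sequences containing $\delta_k^i\equiv r_i$, such that

$$
J_k(w-b)\le c_0(c_0+\|b\|)\tag{5}
$$

for every $k\ge0$, every run $w$ of $\mathcal G$ with delays in $\mathcal D$, and every balanced reference $b$.

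Inequality (5) is a weighted passivity property of the unconstrained algorithm, and $c_0$ accounts for its initial state. The set $\mathcal D$ may be a single constant sequence, all bounded sequences, or anything between.

**Proposition 1.** Let $\mathcal G$ be generated by $x_{k+1}=A_kx_k+B_ku_k$, $y_k=C_kx_k$, where the delays select $(A_k,B_k,C_k)$ from a finite list of triples of the form $(\cdot)\otimes I_d$. In each of the following cases Assumption 1 holds, with $c_0$ proportional to $\|x_0\|$.

(a) The state stores the last $\ell$ queries and replies. Each balanced reference $b$ has an equilibrium $x_b$ that is linear in $b$ and common to all triples. There are $P\succ0$ and nonzero doubly hyperdominant matrices $Q^i$ such that, for every triple, state and input,

$$
\|x_{k+1}\|_P^2-\rho^2\|x_k\|_P^2+\sum_i\sum_{j,l=0}^{\ell}Q^i_{jl}\langle p^i_{k-j},q^i_{k-l}\rangle\le0.\tag{6}
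$$

(b) The delays are constant, there is one triple $(A,B,C)$, and with exact gradients as replies

$$
\|x_k-x_*\|\le c\rho_0^k\|x_0-x_*\|
$$

for all $d$, $f_i$ and $x_0$. Here $x_*$ is a fixed point at which all queries minimize $\sum_if_i$, and $c$ and $\rho_0<1$ are uniform. In this case $\rho\in(\rho_0,1)$ is arbitrary.

For one oracle and one triple, (6) is the matrix inequality of [1, Theorem 2] with the multiplier $\mathbf M_Q$ of that paper. Case (b) applies however the rate was established. Its proof adapts the duality argument of [15] and uses self-similar trajectories of the kind found in [16], [17].

*Proof.* Fix a run $w$, a time $k$ and a balanced reference $b$. Replace the replies after time $k$ so that the filtered signals of $w-b$ satisfy $\hat p_j=0$ for $j>k$. Then $\rho^{-j}p_j$ decays exponentially in both time directions. Whenever (4) applies, $J_k(w-b)$ equals its left side summed over the oracles.

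(a) Put $M^i(\tau)=\sum_{j,l}Q^i_{jl}\rho^{-2j}\tau^{l-j}$, which satisfies (3). Let $W_t=\rho^{-2t}\|x_t-x_b\|_P^2$. Applying (6) to deviations from the equilibrium gives $W_{t+1}\le W_t+\epsilon_t(1+W_t)$ with a summable sequence $\epsilon_t$. Thus $W_t$ and $\rho^{-t}q_t$ are bounded, and (4) applies.

Multiply (6) at time $t$ by $\rho^{-2t}$. Sum over $t\ge0$ along the run, and over $t<0$ along the zero trajectory, both measured from $x_b$. This gives

$$
J_k(w-b)\le\rho^2\big(\|x_0-x_b\|_P^2-\|x_b\|_P^2\big),
$$

which implies (5).

(b) Omit the factor $\otimes I_d$. Taking $f_i=\frac{m_i}2\|\cdot\|^2$ shows that $A_m=A+B\operatorname{diag}(m_i)C$ has spectral radius at most $\rho_0$. On the compact set of pairs $(\lambda,p)\in\mathbb C\times\mathbb C^N$ with $|\lambda|=1/\rho$ and $\|p\|=1$, define

$$
x=\lambda(I-\lambda A_m)^{-1}Bp,\qquad q=\operatorname{diag}(L_i-m_i)Cx-p=:T(\lambda)p .
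$$

We claim that some multipliers make $\sum_i\operatorname{Re}\big(\overline{p^i}M^i(\lambda)q^i\big)$ negative on this set. We may allow $M^i=0$ in the search, since negativity at the coordinate vectors excludes it.

If the claim fails, the Hahn–Banach theorem gives a probability measure $\nu$ such that

$$
\int\operatorname{Re}\big(\overline{p^i}M(\lambda)q^i\big)\,d\nu\ge0
$$

for every $i$ and every multiplier $M$. Regard $L^2(\nu)$ as a real Hilbert space. Then $(x_t,p_t,q_t)=\lambda^{-t}(x,p,q)$ is a trajectory of the linear system with components in that space.

Fix $i$ and let $\chi_j=\langle p_0^i,q_{-j}^i\rangle$. We have $\sum_{j\ne0}h_j\chi_j\le\chi_0$ whenever (3) holds with $h_0=1$. The two sum constraints are strict when all other $h_j$ vanish. Lagrange duality therefore gives $\alpha,\beta\ge0$ with $\alpha+\beta\le\chi_0$ and $\chi_j\le\alpha\rho^{-2j}+\beta$ for $j\ne0$. Hence

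$$
\langle p_t^i,q_l^i\rangle=\rho^{2t}\chi_{t-l}\le\alpha\rho^{2l}+(\chi_0-\alpha)\rho^{2t},
$$

with equality for $t=l$. For any horizon $n$, the convex function

$$
\phi_i(q)=\max\Big\{0,\ \max_{0\le t\le n}\big(\langle p_t^i,q\rangle-(\chi_0-\alpha)\rho^{2t}\big)\Big\}
$$

thus satisfies $0\in\partial\phi_i(0)$ and $p_t^i\in\partial\phi_i(q_t^i)$ for $0\le t\le n$.

Restrict to the finite-dimensional span of the trajectory for $0\le t\le n$. By (2), it is a closed-loop trajectory for some $f_i\in S(m_i,L_i)$ with $\nabla f_i(0)=0$, so $x_*=0$. Moreover $x_0\ne0$, since otherwise $q=-p$ and $\chi_0<0$ for some $i$. But $\|x_n\|=\rho^n\|x_0\|$, which contradicts the hypothesis for large $n$. This proves the claim.

For the continued run, $q=T(\tau)p+q^0$, where the free response satisfies $\|q^0\|_\rho=O(\|x_0\|)$. Parseval's identity gives $J_k(w-b)\le-\epsilon\|p\|_\rho^2+O(\|p\|_\rho\|x_0\|)$ for some $\epsilon>0$. Maximizing over $\|p\|_\rho$ yields (5). ∎

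## IV. Projected Algorithm and Analysis

### A. Construction of the Compensator

We keep two records. The *actual* record contains true gradients, so Lemma 1 applies to it. The *virtual* record is the one seen by $\mathcal G$, so (5) applies to it. Their difference is linear in the projection residuals. Independence from the nominal algorithm is also the aim of anti-windup design in [18]. Our directions of correction come from an indefinite least-squares problem, in the spirit of [19].

The compensator works in *stages*. For linear $\mathcal G$ we use $n=-1,0,1,2,\dots$. For arbitrary $\mathcal G$ we use $n=-1,0,\frac12,1,\frac32,\dots$. Stage $-1$ is an initialization, and $n^-$ denotes the stage before $n$.

At stage $n$, the entry $y_j^i$ is *known* if $j\le n$. The entry $u_j^i$ is *known* if $j<0$ or $j+\delta_j^i\le\lceil n\rceil$. The other entries $u_j^i$ with $j\le n$ are *pending*. Thus a half-integer stage lies after the deliveries and before the next queries.

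Let $\mathcal U_n$ be the space of scalar records $e$ such that

- $\bar e$ is a reference;
- $e-\bar e$ vanishes at all known entries;
- the filtered signals of $e$ vanish at times $j>n$.

An element of $\mathcal U_n$ is specified freely and uniquely by $\bar e$ and its pending entries. Let $Y(e)$ be the common query entry of $\bar e$, and let $U(e)$ be the sum of the $N$ reply entries of $\bar e$.

For a scalar record $e$ whose filtered signals eventually vanish, and any record $w$, define

$$
[e,w]=\frac12\sum_i\kappa_i\sum_{j\in\mathbb Z}\rho^{-2j}\big(\hat p_j^i(e)\hat q_j^i(w)+\hat q_j^i(e)\hat p_j^i(w)\big).
$$

If $e\in\mathcal U_n$, this involves only the entries of $w$ up to time $n$, and $[e,e]=J_{\lfloor n\rfloor}(e)$.

**Lemma 2.** For the constant delays $\delta_k^i\equiv r_i$,

$$
\max\{\rho^{2r}[e,e]:e\in\mathcal U_r,\ Y(e)=Y,\ U(e)=U\}=-\mu U^2+\Gamma YU+\theta Y^2\tag{7}
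$$

with $\mu>0$ and $\Gamma>0$. Assumption 1 implies $\theta\le0$. If $\theta\le0$, then for every delay sequence, every stage $n$ and every $e\in\mathcal U_n$,

$$
[e,e]\le\rho^{-2n}\big(\Gamma\,Y(e)U(e)-\mu\,U(e)^2\big).\tag{8}
$$

*Proof.* Consider oracle $i$, and let $H$ be $\rho^{2r}$ times its matrix from Lemma 1 at time $r$. Its contribution to $\rho^{2r}[e,e]$ is

$$
-u^\top Hu+Y\big(L_i\,u^\top H\mathbf 1+m_i\mathbf 1^\top Hu\big)-m_iL_iY^2\,\mathbf 1^\top H\mathbf 1 .
$$

Let $\omega$ minimize $\omega^\top H\omega$ among sequences equal to one at the known replies. By Lemma 1 the minimizer is unique, and the minimum $\mu^i$ is positive. Replacing $\omega$ by $|\omega|$ does not increase the form, so $\omega\ge0$. Stationarity in the direction $\mathbf 1-\omega$ gives

$$
\omega^\top H\mathbf 1+\mathbf 1^\top H\omega=2\mu^i .
$$

Both terms on the left are nonnegative by double hyperdominance. Therefore

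$$
\Gamma^i:=L_i\,\omega^\top H\mathbf 1+m_i\mathbf 1^\top H\omega\ge2m_i\mu^i .
$$

Write $u$ as $\bar u^i\omega$ plus a sequence supported on the pending entries, and maximize over the latter. The result is $-\mu^i(\bar u^i)^2+\Gamma^i\bar u^iY$ plus a multiple of $Y^2$. Maximizing the sum subject to $\sum_i\bar u^i=U$ gives (7), with

$$
\mu=\Big(\sum_i\frac1{\mu^i}\Big)^{-1}>0,\qquad \Gamma=\mu\sum_i\frac{\Gamma^i}{\mu^i}\ge2\mu\sum_im_i>0 .
$$

Next let $e\in\mathcal U_r$ satisfy $U(e)=0$, and let $w$ be a run with the constant delays. For $v\in\mathbb R^d$, the record $w+(e-\bar e)v$ agrees up to time $r$ with a run, because only pending replies have changed. Applying (5) with $b=-\bar ev$ gives $J_r(w+ev)\le O(1+\|v\|)$. The coefficient $[e,e]$ of $\|v\|^2$ must be nonpositive. Hence $\theta\le0$.

Now let the delays be arbitrary. At an integer stage $k$, every pending reply of oracle $i$ has $k-r_i<j\le k$. After a time shift, $\mathcal U_k$ is therefore a subspace of the space in (7). This proves (8) at integer stages.

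Finally let $e\in\mathcal U_{k+1/2}$. Then $e\in\mathcal U_k$, so (8) holds with the factor $\rho^{-2k}$. We can also continue $e$ to time $k+1$ with queries $Y(e)$ and with replies chosen so that $\hat p_{k+1}=0$. This defines an element of $\mathcal U_{k+1}$ with the same values of $Y$, $U$ and $[e,e]$. So (8) also holds with the factor $\rho^{-2k-2}$, and hence with every factor between the two. ∎

The single constant $\Gamma$, computed for the longest delays, thus serves every pattern of pending replies. This will keep the weight of each projection positive when the delays fluctuate.

Put $\Gamma_n=\rho^{-2n}\Gamma$. By (8), the concave quadratic program

$$
-\mu_n=\max\{[e,e]-\Gamma_nY(e):\ e\in\mathcal U_n,\ U(e)=1\}\tag{9}
$$

is bounded above, so it has a maximizer $e_n$, and $\mu_n\ge\rho^{-2n}\mu$.

Up to a time shift and scaling, only finitely many programs (9) occur. We fix one maximizer for each of them. Then $\rho^{2n}\mu_n$, $\bar e_n$ and the filtered signals of $e_n$ are bounded uniformly over stages and delay sequences.

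The stationarity condition of (9) is

$$
2[e_n,v]=\Gamma_nY(v)+\big([e_n,e_n]-\mu_n\big)U(v),\qquad v\in\mathcal U_n,\tag{10}
$$

where the coefficient of $U(v)$ is found by setting $v=e_n$. Since entries after time $n$ do not matter, (10) also holds for references and for records supported on pending entries.

For $n\ge0$ define

$$
D_n=e_n-e_{n^-},\qquad \gamma_n=\Gamma_n-\Gamma_{n^-}>0 .
$$

**Projected algorithm.** The actual record $w$ vanishes at negative times and has $u_j^i=\nabla f_i(y_j^i)$ for $j\ge0$. Set $s_{-1}=0$ and $\Delta_{-1}=0$. At stage $n\ge0$, the vector $s_n\in\mathbb R^d$ is determined by the following relations.

1. Set $\Delta_n=\Delta_{n^-}+D_ns_n$. The virtual record is $\tilde w=w+\Delta_n-\bar\Delta_n$.
2. Pass the newly known replies of $\tilde w$ to $\mathcal G$. If $n$ is an integer, take the output of $\mathcal G$ as the queries of $\tilde w$ at time $n$. This determines the actual queries $y_n^i$.
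3. Define $z_n$ by
$$
\gamma_nz_n=[D_n,\,2w+\Delta_n+\Delta_{n^-}]-(\mu_n+\mu_{n^-})s_n+2\mu_{n^-}s_{n^-}.\tag{11}
$$
4. Require $s_n\in\mathcal A(z_n)$.

Theorem 1 below shows that one resolvent evaluation solves these relations. Four other properties follow directly from the definitions.

*Consistency.* The record $D_n-\bar D_n$ vanishes at every entry known at stage $n^-$. Hence a virtual entry never changes after it has been exchanged with $\mathcal G$.

*Causality.* By (10), $[e_n,w]$ does not depend on the replies pending at stage $n$. Neither does $[e_{n^-},w]$, because those replies were pending or not yet requested at stage $n^-$. So (11) uses only delivered gradients. No future delay is needed to select $e_n$.

*Recovery of $\mathcal G$.* As long as $s_n=0$, the two records coincide and the original algorithm runs unchanged. This is always the case when $\mathcal A=0$.

*Finite memory.* Let $\ell$ bound the degrees of the $M^i_\pm$. The record $D_n$ is constant at times $j\le\lfloor n\rfloor-r-1$. These times enter (11) only through $2N$ exponentially weighted sums of the filtered signals of $w+\Delta_{n^-}$, which are updated recursively. The future entries of $\Delta_n$ obey a recursion of order $\ell$. Thus the compensator stores $O(N(r+\ell))$ vectors.

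### B. Well-Posedness and Rate-Preserving Convergence

Throughout this subsection Assumption 1 holds and the delay sequence lies in $\mathcal D$. The letter $K$ denotes constants that depend only on $\rho$ and the data $(m_i,L_i,r_i,M^i)$. Put

$$
\varepsilon=c_0+\|w_*\|,\qquad \sigma_n=s_n-s_*,\qquad E_n=w-w_*+\Delta_n-e_ns_* .
$$

With $D_{-1}=e_{-1}$, we have

$$
E_n=w-w_*+\sum_{-1\le l\le n}D_l\sigma_l,\tag{12}
$$

where $l$ ranges over stages. Let $\zeta_j$ collect the filtered signals of $w-w_*$ at time $j$, and define

$$
R_n=\varepsilon+\max_{-1\le l\le n}\rho^{-l}\|\sigma_l\|+\max_{0\le j\le n}\rho^{-j}\|\zeta_j\| .
$$

**Lemma 3.** Carry out steps 1–3 with arbitrary vectors $s_0,\dots,s_n$, and let $k=\lfloor n\rfloor$. Then

$$
J_k(w-w_*)+\sum_{0\le l\le n}\gamma_l\langle\sigma_l,z_l-y_*\rangle+\mu_n\|\sigma_n\|^2\le J_k(E_n)+K\varepsilon^2,\tag{13}
$$

$$
J_k(E_n)\le K\varepsilon R_n,\tag{14}
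$$

$$
J_k(w-w_*)\ge-K\varepsilon R_n.\tag{15}
$$

Inequality (14) remains true, with the same right side, if the pending entries of $E_n$ are changed arbitrarily.

*Proof.* Apply (10) to the reference $w_*$, for which $Y=y_*$ and $U=-s_*$. Subtracting the identities at stages $n$ and $n^-$ gives

$$
\gamma_ny_*=[D_n,\,2w_*+(e_n+e_{n^-})s_*]-(\mu_n-\mu_{n^-})s_* .
$$

Subtracting this from (11), we obtain

$$
\gamma_n(z_n-y_*)=[D_n,E_n+E_{n^-}]-(\mu_n+\mu_{n^-})\sigma_n+2\mu_{n^-}\sigma_{n^-}.\tag{16}
$$

For each stage $0\le l\le n$, we have $E_l-E_{l^-}=D_l\sigma_l$, and the filtered signals of $D_l$ vanish after time $k$. The inner product of (16) at stage $l$ with $\sigma_l$ therefore reads

$$
\begin{aligned}
J_k(E_l)-J_k(E_{l^-})={}&\gamma_l\langle\sigma_l,z_l-y_*\rangle+\mu_l\|\sigma_l\|^2-\mu_{l^-}\|\sigma_{l^-}\|^2\\
&+\mu_{l^-}\|\sigma_l-\sigma_{l^-}\|^2 .
\end{aligned}
$$

Squared terms of the same type appear in the Lyapunov identity of [7]. Sum over $l$ and discard the last term. We have $\|\sigma_{-1}\|\le K\varepsilon$. The filtered signals of $E_{-1}$ and $w-w_*$ differ only at negative times, where both are $O(\varepsilon)$. This proves (13).

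For (14), consider the reference $b=w_*-\bar\Delta_n+\bar e_ns_*$. It is balanced, because $U(w_*)=-s_*$, $U(e_n)=1$, and $U(D_l)=0$ for $l\ge0$. Also,

$$
b=w_*-\sum_{-1\le l\le n}\bar D_l\sigma_l,
$$

so $\|b\|\le KR_n$. The record $E_n+b$ agrees with $\tilde w$ at all known entries. Up to time $k$ it therefore agrees with a run of $\mathcal G$, whatever its pending entries are. Now (5) gives (14) and its extension.

For (15), let $w'$ equal $w-w_*$ at nonnegative times and zero at negative times. Apply (2) to $f_i(y_*+\cdot)-\langle\nabla f_i(y_*),\cdot\rangle$. The signals of $w'$ then satisfy $p_j^i\in\partial\phi_i(q_j^i)$, where $0\in\partial\phi_i(0)$. Normalize $\phi_i(0)=0$, so that $\phi_i$ and $\phi_i^*$ are nonnegative. The Fenchel–Young inequality, which is an equality for $j=l$, and Lemma 1 give

$$
\sum_{j,l\le k}H_{jl}\langle p_j^i,q_l^i\rangle\ge\sum_{j,l\le k}H_{jl}\big(\phi_i^*(p_j^i)+\phi_i(q_l^i)\big)\ge0 .
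$$

Thus $J_k(w')\ge0$. The filtered signals of $w'$ and $w-w_*$ agree at times $j\ge\ell$ and differ by $O(\varepsilon)$ at earlier times. This proves (15). ∎

**Theorem 1.** At each stage, steps 1–3 reduce to $z_n=v_n-\eta_ns_n$, where the vector $v_n$ and the scalar $\eta_n>0$ are determined by the available data. The stage therefore has the unique solution

$$
z_n=(I+\eta_n\mathcal A)^{-1}(v_n),\qquad s_n=(v_n-z_n)/\eta_n .
$$

Each iteration uses one resolvent evaluation if $\mathcal G$ is linear, and at most two in general.

*Proof.* If $\mathcal G$ is linear, all relations in steps 1–3 are affine in $s_n$ with scalar coefficients. To evaluate the coefficient of $s_n$, one needs from $\mathcal G$ only the gains from the newly delivered replies to the next queries.

Now suppose that half-integer stages are used. At stage $k-\frac12$, the output of $\mathcal G$ at time $k$ does not enter (11). At stage $k$, all inputs of $\mathcal G$ are already fixed, so its output does not depend on $s_k$. In both cases (11) is affine in $s_n$ with a scalar coefficient, whatever $\mathcal G$ is.

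To find the sign of $\eta_n$, keep the earlier stages fixed and let $\|s_n\|\to\infty$. Since the gradients are Lipschitz, $R_n=O(1+\|s_n\|)$. Lemma 3 gives

$$
(\mu_n-\gamma_n\eta_n)\|s_n\|^2\le O(1+\|s_n\|).
$$

Hence $\eta_n\ge\mu_n/\gamma_n>0$. ∎

**Theorem 2.** Let $\mathcal G$ satisfy Assumption 1 at rate $\rho$. For all $f_i\in S(m_i,L_i)$, every maximal monotone $\mathcal A$, and every delay sequence in $\mathcal D$, the projected algorithm satisfies

$$
\|z_k-y_*\|+\max_i\|y_k^i-y_*\|+\|s_k-s_*\|\le K\rho^k\,(c_0+\|w_*\|),\qquad k\ge0 .
$$

The constant $K$ is independent of $\mathcal G$, the dimension, the problem and the delay sequence. If $\mathcal A=\partial g$, the error in the objective $\sum_if_i+g$ at $z_k$ is at most $K\rho^{2k}(c_0+\|w_*\|)^2$. For a set constraint, $z_k\in\Omega$ for every $k$.

*Proof.* Monotonicity gives $\langle\sigma_l,z_l-y_*\rangle\ge0$. Since $\mu_n\ge\rho^{-2n}\mu$, Lemma 3 yields, with $k=\lfloor n\rfloor$,

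$$
\rho^{-2n}\|\sigma_n\|^2+|J_k(w-w_*)|+|J_k(E_n)|\le K\varepsilon R_n .\tag{17}
$$

Let $n=k$ be an integer. All replies at time $k$ are pending. Changing $u_k^i$ leaves $\hat p_k^i+\hat q_k^i$ unchanged and can make $\hat p_k^i-\hat q_k^i$ vanish. Doing so in $E_k$ for every $i$ increases $J_k$ by

$$
\tfrac14\rho^{-2k}\sum_i\kappa_i\|\hat p_k^i(E_k)-\hat q_k^i(E_k)\|^2 .
$$

By (17) and the last assertion of Lemma 3, this quantity is at most $K\varepsilon R_k$.

Among the $D_l$ in (12), only $D_k$ can have nonzero filtered signals at time $k$. So the filtered signals of $E_k$ and $w-w_*$ differ by $O(\|\sigma_k\|)$ at that time. Using (17) again, those of $w-w_*$ satisfy

$$
\rho^{-2k}\sum_i\kappa_i\|\hat p_k^i-\hat q_k^i\|^2\le K\varepsilon R_k .
$$

By (17) and the bound $|J_{-1}(w-w_*)|\le K\varepsilon^2$, they also satisfy

$$
\rho^{-2k}\sum_i\kappa_i\langle\hat p_k^i,\hat q_k^i\rangle=J_k(w-w_*)-J_{k-1}(w-w_*)\le K\varepsilon R_k .
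$$

Adding twice the second inequality to the first gives $\rho^{-2k}\|\zeta_k\|^2\le K\varepsilon R_k$. Since $R_n$ is nondecreasing, this and (17) imply $R_n^2\le K\varepsilon R_n$. Thus $R_n\le K\varepsilon$ at every stage.

This is the asserted bound for $s_k$. The polynomials $M^i_\pm$ have no zeros in $|\tau|\le1/\rho$, so inverting the filters gives the bound for $y_k^i$.

By (12), the filtered signals of $E_n$ and $E_{n^-}$ at any time $j\le n$ have norm at most

$$
\|\zeta_j\|+K\sum_{l\ge j}\|\sigma_l\|\le K\varepsilon\rho^j .
$$

The right side of (16) therefore has norm at most $K\varepsilon\rho^{-n}$. Since $\gamma_n\ge(1-\rho)\Gamma\rho^{-2n}$, the bound for $z_n$ follows.

Finally, let $\mathcal A=\partial g$. By convexity, the objective error is at most $\langle\sum_i\nabla f_i(z_k)+s_k,\,z_k-y_*\rangle$. Both vectors in this inner product are $O(\varepsilon\rho^k)$. ∎

Combining Theorem 2 with Proposition 1(b) gives a statement that needs no certificate. A time-invariant algorithm with uniform rate $\rho_0$, with any number of oracles and any constant delays, has a finite-memory projected version with rate $\rho$ for every $\rho\in(\rho_0,1)$.

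## V. Examples

### A. Acceleration With Heterogeneous Time-Varying Delays

**Corollary 1.** Let $\rho\in(0,1)$ be the unique solution of

$$
\sum_{i=1}^N\frac{L_i-m_i}{\rho^{r_i}(2-\rho^{r_i})}=\sum_{i=1}^NL_i .\tag{18}
$$

There is an algorithm, with one query per oracle and one resolvent evaluation per iteration, that solves (1) at rate $\rho$ for all delays $\delta_k^i\le r_i$.

*Proof.* The left side of (18) decreases from infinity to $\sum_i(L_i-m_i)$, so the solution exists and is unique. Put $a_i=\rho^{r_i}$ and $M^i=\kappa_i(1-a_i^2\tau^{r_i})$.

We first choose the weights $\kappa_i$ so that $\theta\le0$. Take $Y=1$ in (7), and write $\bar p=\bar u^i-m_i$ and $\bar q=L_i-\bar u^i$. At each pending time,

$$
\hat p_j^i+\hat q_j^i=\bar p+(1-a_i^2)\bar q .
$$

After maximization over the pending replies, oracle $i$ therefore contributes

$$
\frac{\kappa_i(1-a_i^2)}{4(1-\rho^2)}\Big(4a_i^2\bar p\bar q+\big(\bar p+(1-a_i^2)\bar q\big)^2\Big).
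$$

The expression in the large parentheses equals $(\bar p+(1+a_i)^2\bar q)(\bar p+(1-a_i)^2\bar q)$. This is a positive multiple of $(L_i'-\bar u^i)(\bar u^i-m_i')$, where

$$
m_i'=L_i-\frac{L_i-m_i}{a_i(2-a_i)},\qquad L_i'=L_i+\frac{L_i-m_i}{a_i(2+a_i)} .
$$

Choose $\kappa_i$ so that the contribution is

$$
\frac{(L_i'-\bar u^i)(\bar u^i-m_i')}{L_i'-m_i'}\le\bar u^i-m_i' .
$$

Summing with $\sum_i\bar u^i=0$ gives $\theta\le-\sum_im_i'=0$, by (18).

Next we define an unconstrained algorithm. Let $\Phi_n$ be the supremum of $J_{\lfloor n\rfloor}(w-b)$ over balanced references $b$ and over the replies pending at stage $n$, including half-integer stages. By (8) the objective is a concave quadratic, and $\Phi_{-1}=0$. A delivery fixes some of the variables and cannot increase the supremum.

After the deliveries at time $k$, take the maximizer of least norm. Choose $y_k^i$ so that the filtered signals of $w-b$ satisfy $\hat p_k^i+\hat q_k^i=0$ at that maximizer. After maximization over the new replies, the objective gains the term

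$$
\tfrac14\rho^{-2k}\sum_i\kappa_i\|\hat p_k^i+\hat q_k^i\|^2 .
$$

This term and its gradient vanish at the old maximizer. The new objective is concave, so its maximum is unchanged. By induction, all the maxima exist and $\Phi_k\le0$.

The algorithm is linear and satisfies (5) with $c_0=0$ for all delay sequences. Theorems 1 and 2 complete the proof. ∎

Any other rule for choosing queries that keeps $\Phi_k\le0$ also satisfies Assumption 1. This includes nonlinear heuristics safeguarded by that test.

For two oracles with $(m_i,L_i,r_i)=(1,100,1)$ and $(0,1,10)$, equation (18) gives $\rho\approx0.924$. Waiting for the slower oracle and applying the proximal triple momentum method of [7] gives the bound $(1-101^{-1/2})^{1/10}\approx0.990$ per time step.

### B. One Oracle

For $N=1$, equation (18) gives $\rho=(1-\sqrt{m/L})^{1/r}$. At $r=1$ this is the rate of [6], [7]. For $m=1$, $L=10$ and $r=2$, it gives the value $0.827$ reported in [1], now also under fluctuating delays.

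The compensator has a closed form when the delay is constant and integer stages are used. Put $h=\rho^{2r}$ and $M=1-h\tau^r$, so that $\hat p_k=p_k$ and $\hat q_k=q_k-hq_{k-r}$. Once $r$ replies are pending, (9) is solved by $Y(e_k)=0$ with all pending replies equal to $h/2$.

For $k\ge r$, the filtered signals of $D_k$ are then $\frac h2(1,1)$ at time $k$, $(1-\frac h2)(1,-1)$ at time $k-r$, and zero elsewhere. Relation (11) becomes

$$
\begin{aligned}
(1-h)\big((3-h)L+m\big)z_k={}&\hat p_k+\hat q_k+(2-h)(\hat q_{k-r}-\hat p_{k-r})\\
&-\frac{(1-h)(4-h)}{1-\rho^2}\,(s_k-\rho^2s_{k-1}).
\end{aligned}
$$

Since $\hat p_k+\hat q_k=(L-m)y_k-hq_{k-r}$, only delivered gradients appear. The formula is the same for every algorithm certified by this multiplier.

## VI. Conclusion

A linear rate certified by OZF multipliers carries over to constrained, composite and monotone problems under bounded time-varying delays and with any number of gradient oracles. One compensator achieves this for all algorithms that share the certificate, whether or not they are linear. It remains to determine what can be preserved when the multipliers depend on the delay sequence, and when the gradient queries can also be kept feasible.
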